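# OPTIMAL CONDITIONING OF DICTIONARIES WITH LOW-RANK ATOMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dictionaries whose atoms are low-rank after reshaping have few parameters and represent image and video patches well. However, it has not been known how much the rank constraint limits the number of coefficients that can be stably recovered. In this work, we ask how large the rank must be for the best such dictionary to match the best unstructured one. Consider $J$ atoms of size $n_1\times n_2$, with $n_1\le n_2$ and rank at most $r$, and let $\ell=\log(eJ/s)$. We prove that the restricted isometry property of order $s$ is attainable if and only if $n_1n_2\gtrsim s\ell\,(1+\min(\ell,n_1)/r)$. The converse holds for every dictionary, including learned ones. For $1\ll r\ll\ell\ll n_1$, we also find the exact limit of the optimal isometry constant. Stable recovery needs much less rank: for $\ell\le n_1$, rank of order $\sqrt\ell$ suffices, and rank of order $\sqrt\ell/\log s$ is necessary for any decoder. When $J$ is polynomial in $n_1$, rank one suffices.

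***Index Terms*—** Structured dictionaries, low-rank atoms, restricted isometry property, Khatri–Rao products, inverse problems.

## 1. INTRODUCTION

Many methods for restoring signals and images rest on sparse representations. A signal in $\mathbb R^n$ is modeled as $Dx$, where the dictionary $D\in\mathbb R^{n\times J}$ has unit-norm columns (atoms) $d_j$, and the code $x$ has at most $s$ non-zero entries. Let $\lambda_s^-(D)$ and $\lambda_s^+(D)$ be the minimum and maximum of $\|Dx\|_2^2$ over $s$-sparse unit vectors. The restricted isometry constant [1] is $\delta_s(D)\triangleq\max(\lambda_s^+-1,\,1-\lambda_s^-)$, and the best conditioned dictionary solves

$$\text{(P0)}\quad\min_D\ \delta_s(D)\quad\text{s.t.}\quad\|d_j\|_2=1\ \ \forall j.$$

Up to constant factors, the value of (P0) is at most $1/2$ exactly when $n\gtrsim s\ell$, where $\ell\triangleq\log(eJ/s)$ [2].

Ravishankar et al. [3] introduced dictionaries whose atoms, reshaped into $n_1\times n_2$ matrices, have rank at most $r$. They found empirically that small ranks lose little in representation error. They did not consider the effect of $r$ on conditioning. Rank-one dictionaries are Khatri–Rao products, whose isometry constants were bounded by Khanna and Murthy [4]. The strongest guarantee we know of, $s\lesssim n/\log^2(eJ/n)$, comes from the theorem of Adamczak et al. [5] on independent subexponential columns. Fengler and Jung [6] applied that theorem to centered self Khatri–Rao products. These sufficient conditions leave open whether a better design removes the extra logarithm, and at what rank it disappears. Recent nearly tight bounds for Khatri–Rao sketches [7] concern a different problem, in which the measurements rather than the atoms have rank one.

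In this work, we determine when rank-$r$ atoms permit a small isometry constant, up to absolute constants and for all sizes and ranks (Theorem 1). In particular, the extra logarithm is unavoidable for *every* rank-one dictionary with $\ell\le n_1$, and it disappears at $r\asymp\ell$. For slowly growing ranks, we find the optimal isometry constant asymptotically (Theorem 2). We then show that stable recovery has a much lower rank threshold (Theorems 3 and 4). The reason is that the distortion caused by low-rank atoms is confined to a few large singular values of the reshaped signal.

## 2. PROBLEM FORMULATION AND ANALYSIS

This section formulates the rank-constrained design problem and gives matching bounds for it.

### 2.1. Dictionary Design Problem Formulation

We identify each atom with its reshaped version in $\mathbb R^{n_1\times n_2}$, so that $Dx=\sum_jx_jd_j$ is a matrix. Throughout, $n=n_1n_2$, $1\le r\le n_1\le n_2$, and $2\le s\le J$. The problem is

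$$\text{(P1)}\quad\min_D\ \delta_s(D)\quad\text{s.t.}\quad\operatorname{rank}(d_j)\le r,\ \ \|d_j\|_F=1\ \ \forall j.$$

We denote its feasible set by $\mathcal D_r$. The *random dictionary* has atoms $d_j=U_jV_j^T/\sqrt r$, where all $U_j\in\mathbb R^{n_1\times r}$ and $V_j\in\mathbb R^{n_2\times r}$ are independent and uniformly distributed among matrices with orthonormal columns.

We write $\|\cdot\|$ for the spectral norm, $\sigma_i$ for singular values, and $\ell_k\triangleq\log(eJ/k)$, so that $\ell=\ell_s$. Positive constants $c,C$ depend only on their subscripts. We use two standard facts.

**(F1)** If $\delta_s(D)\le1/2$, then $n\ge cs\ell$ (apply [2, Cor. 10.8] with sparsity $\lfloor s/2\rfloor$).

**(F2)** For $0<\epsilon<1$, the matrices of rank at most $k$ and unit Frobenius norm contain an $\epsilon$-net of size at most $(9/\epsilon)^{3kn_2}$ [8, Lemma 3.1].

The atoms in [3] are complex. Replacing $A+iB$ by $2^{-1/2}\left[\begin{smallmatrix}A&-B\\B&A\end{smallmatrix}\right]$ doubles $n_1$, $n_2$ and $r$, and preserves $\|Dx\|_F$ for real $x$. Conversely, a real dictionary has the same $\lambda_s^\pm$ over complex codes. Thus Theorems 1, 3 and 4 carry over to the complex model.

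### 2.2. Bounds for Arbitrary and Random Dictionaries

#### 2.2.1. Arbitrary Dictionaries

However the atoms are chosen, many of them correlate with one rank-one matrix. Let $g$ be a standard normal variable, and put $p(z)\triangleq\frac18\,\mathbb P(g^2\ge z)^2\ge ce^{-z}/(1+z)$.

**Proposition 1** *Let $D\in\mathcal D_r$, and let $z>0$ satisfy $p(z)J\ge s$. Then*

$$\lambda_s^+(D)\ge\max\Big\{s\rho^2,\ 1+(s-1)\rho^2-\frac{s}{p(z)J}\Big\},\qquad\rho^2\triangleq\frac{z^2}{r(n_1+z)(n_2+z)}.\tag{1}$$

*Proof:* Let $u\in\mathbb R^{n_1}$ and $v\in\mathbb R^{n_2}$ be independent uniform unit vectors, and fix an atom $d$. In its singular bases, $u^Tdv=\sum_i\sigma_iu_iv_i$, with $\sigma_1\ge r^{-1/2}$. Given everything except the sign of $u_1$, at least one of the two signs gives $|u^Tdv|\ge\sigma_1|u_1v_1|$.

Next, $u_1^2$ is distributed as $g^2/(g^2+\chi^2_{n_1-1})$ with independent terms, and $\mathbb P(\chi^2_{n_1-1}\le n_1)\ge1/2$. Hence $u_1^2\ge z/(n_1+z)$ with probability at least $\frac12\mathbb P(g^2\ge z)$. The same argument applies to $v_1$, so $\mathbb P(|u^Tdv|\ge\rho)\ge p(z)$.

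By averaging, some pair $(u,v)$ has $|u^Td_jv|\ge\rho$ for $N\ge p(z)J$ atoms. Changing signs of atoms does not affect $\lambda_s^+$, so assume $u^Td_jv\ge\rho$ for these atoms. A sum of $k$ of them has norm at least $k\rho$. Taking $k=s$ gives the first bound. Taking $k=N$ shows that the mean inner product of two distinct ones is at least $\rho^2-1/(N-1)$. Averaging $\|\sum_{j\in S}d_j\|_F^2/s$ over their $s$-element subsets $S$, and using $(s-1)/(N-1)\le s/N$, gives the second bound. ■

#### 2.2.2. Random Dictionaries

We first bound the marginals of a random atom, using a known comparison with Gaussian matrices (see [9]). Let $\eta\triangleq1+(r+1)/n_1\le3$ and $\tau\triangleq\eta/\sqrt{nr}$.

**Lemma 1** *For a random atom $d$ and a fixed matrix $Y$,*

$$\mathbb E\,e^{t\langle d,Y\rangle}\le\prod_i\big(1-t^2\tau^2\sigma_i(Y)^2\big)^{-r/2}\qquad\text{if }\ |t|\,\tau\|Y\|<1,\tag{2}$$

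$$\mathbb E\,e^{t\langle d,Y\rangle}\le\exp\big(3t^2\|Y\|_F^2/(2rn_2)\big)\qquad\text{for all }t.\tag{3}$$

*Proof:* Let $G$ be a standard Gaussian $k\times r$ matrix, with $k\in\{n_1,n_2\}$. In its polar decomposition $G=UT$, the factor $U$ is uniform and independent of $T$, and $\mathbb ET=\beta I$ by orthogonal invariance. Thus $U=\mathbb E[G\mid U]/\beta$.

We have $\mathbb E\operatorname{tr}T^2=kr$ and $\mathbb E\operatorname{tr}T^4=kr(k+r+1)$. Hölder's inequality $(\mathbb E\operatorname{tr}T^2)^3\le(\mathbb E\operatorname{tr}T)^2\,\mathbb E\operatorname{tr}T^4$ then gives $\beta^2\ge k/\eta$.

By Jensen's inequality, replacing a factor of $d$ by $G/\beta$ can only increase $\mathbb Ee^{t\langle d,Y\rangle}$. Replacing both factors and evaluating the Gaussian integral gives (2). Replacing only $V$, and using $\|Y^TU\|_F\le\|Y\|_F$, gives (3). ■

To discount the few large singular values of $Dx$, we apply Huber's function [10] to the spectrum. For $\kappa>0$, define

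$$F(Z)\triangleq\max_{\|Y\|\le\kappa}\big\{2\langle Y,Z\rangle-\|Y\|_F^2\big\}=\|Z\|_F^2-\sum_i(\sigma_i(Z)-\kappa)_+^2.\tag{4}$$

The maximizer $\Pi Z$ is obtained by clipping the singular values of $Z$ at $\kappa$. The function $F$ is convex and even. It satisfies $\|\Pi Z\|_F^2\le F(Z)\le\|Z\|_F^2$, and $F(aZ)\le a^2F(Z)$ for $a\ge1$.

Let $P_Z$ and $Q_Z$ project onto the spans of the left and right singular vectors of $Z$ whose singular values exceed $\kappa/2$. Their rank is at most $4F(Z)/\kappa^2$.

**Lemma 2** *The remainder $R\triangleq F(Z+W)-F(Z)-2\langle\Pi Z,W\rangle$ satisfies $0\le R\le\|W\|_F^2$. If $\|W\|\le\kappa/2$, then also*

$$R\ge\|W\|_F^2-\|P_ZW\|_F^2-\|WQ_Z\|_F^2.\tag{5}$$

*Proof:* Using $Y=\Pi Z$ in the maximum defining $F(Z+W)$ gives $R\ge0$. The function $\|Z\|_F^2-F(Z)$ is the squared distance to a convex set. It is therefore convex, with gradient $2(Z-\Pi Z)$, which gives $R\le\|W\|_F^2$.

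For (5), let $W'=(I-P_Z)W(I-Q_Z)$. The matrix $Y=\Pi Z+W'$ is block diagonal with respect to these projections. Its blocks have spectral norms at most $\kappa$ and $\kappa/2+\kappa/2$, so it is feasible in (4). Since $\langle W',Z-\Pi Z\rangle=0$, this choice gives $R\ge\|W'\|_F^2$, which implies (5). ■

The following proposition shows that the random dictionary is nearly an isometry when size is measured by $F$. Its proof combines a martingale argument with a dyadic splitting of the code, a device also used in [5].

**Proposition 2** *For each $\epsilon\in(0,1)$ there is $C_\epsilon\ge4$ with the following property. Suppose that*

$$n\ge C_\epsilon\,s\ell\,\big(1+\min(\kappa^2\ell,n_1)/r\big),\tag{6}$$

*and that either (a) $\kappa^2r\ge C_\epsilon$, or (b) $r=1$ and $n_1\ge C_\epsilon(\kappa^{-2}+\ell_1)$. Then, with probability at least $0.9$, the random dictionary satisfies*

$$\sum_{j:\ |x_j|\le\kappa\sqrt r/2}x_j^2-\epsilon\ \le\ F(Dx)\ \le\ 1+\epsilon\tag{7}$$

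*for all $s$-sparse unit vectors $x$. In case (a), the sum equals one.*

*Proof:* Put $\theta=\epsilon/10$.

*Step 1: discretization.* Split the positions $1,\dots,k$, where $k\le s$, into blocks $B_b=\{i\le k:2^b\le i<2^{b+1}\}$. A *pattern* is a list $(j_1,y_1),\dots,(j_k,y_k)$ such that:

- the atom indices $j_i$ are distinct and increase within each block;
- each $y_i$ is an integer multiple of $\theta/\sqrt s$, and $\sum_iy_i^2\le1$;
- $|y_i|\ge|y_{i'}|$ whenever $i$ lies in an earlier block than $i'$.

Initial segments of patterns are patterns. Comparing each block with the earlier ones gives

$$\max_{i\in B_b}y_i^2\le2^{-b},\qquad\sum_b2^b\max_{i\in B_b}y_i^2\le3.\tag{8}$$

Block $a$ has at most $(eJ/2^a)^{2^a}$ possible index sets, each with at most $(3\theta^{-1}\sqrt{J/2^a})^{2^a}$ possible lists of values. Let $h_b=2^b\ell_{2^b}$. Since $\sum_{a\le b}h_a\le4h_b$, at most $e^{Kh_b}$ patterns end in block $b$, where $K$ depends only on $\theta$.

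*Step 2: linear terms.* Fix a pattern, and let $Z_i=\sum_{a\le i}y_ad_{j_a}$, with $Z_0=0$. If $F(Z_{i-1})\le2$, set

$$Y_i=\Pi Z_{i-1},\qquad\xi_i=\|P_{Z_{i-1}}d_{j_i}\|_F^2+\|d_{j_i}Q_{Z_{i-1}}\|_F^2.$$

Otherwise, set $Y_i=0$ and $\xi_i=0$. Then $\|Y_i\|\le\kappa$ and $\|Y_i\|_F^2\le2$, and the projections used have rank at most $m=8/\kappa^2$. The atom $d_{j_i}$ is independent of the earlier atoms in the pattern.

Let $M_b=\sum_{i\in B_b}y_i\langle Y_i,d_{j_i}\rangle$. We apply Lemma 1 conditionally, one term at a time, using (8) and $-\log(1-a)\le2a$ for $0\le a\le1/2$. This gives

$$\mathbb Ee^{tM_b}\le e^{18t^2/n}\ \ \text{for }|t|\le\frac{2^{b/2}\sqrt{nr}}{6\kappa},\qquad\mathbb Ee^{tM_b}\le e^{3t^2/(rn_2)}\ \ \text{for all }t.$$

By Chernoff's bound, except with probability $2e^{-(K+4)h_b}$,

$$|M_b|\le C_\theta\min\Big\{\sqrt{\frac{h_b}n}+\frac{\kappa\,2^{-b/2}h_b}{\sqrt{nr}},\ \sqrt{\frac{h_b}{rn_2}}\Big\}.\tag{9}$$

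*Step 3: remainders.* In case (a), $\|d_j\|^2=1/r$ gives $\xi_i\le2m/r$ deterministically.

In case (b), let $G$ be a standard Gaussian vector in $\mathbb R^{n_1}$, and let $u=G/\|G\|_2$. For a fixed projection $P$ of rank at most $m$, we have $n_1\|Pu\|_2^2=\mathbb E[\|PG\|_2^2\mid u]$. Jensen's inequality gives $\mathbb Ee^{n_1\|Pu\|_2^2/4}\le2^{m/2}$. The right factor of the atom obeys the same bound, because $n_2\ge n_1$. Thus $e^{n_1\xi_i/4}$ has conditional mean at most $2^m$. By Markov's inequality, except with probability $e^{-(K+4)h_b}$,

$$\sum_{i\in B_b}\xi_i\le4\cdot2^b\big(m+(K+4)\ell_1\big)/n_1.\tag{10}$$

*Step 4: all patterns.* We require (9), and in case (b) also (10), for the last block of every pattern. This fails with probability at most $3\sum_be^{-4\cdot2^b}<0.1$. By passing to initial segments, the bounds then hold for all blocks of all patterns.

Since $\ell_k\le\ell\,(1+\log(s/k))$ for $k\le s$, we have $\sum_b\sqrt{h_b}\le C\sqrt{s\ell}$ and $\sum_b2^{-b/2}h_b\le C\ell\sqrt s$. For large $C_\epsilon$, the hypotheses and (8) therefore give

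$$\sum_b|M_b|\le\theta,\qquad\sum_iy_i^2\xi_i\le\theta.$$

The bound $R\le\|W\|_F^2$ in Lemma 2 now shows, by induction on $i$, that $F(Z_i)\le1+2\theta<2$. Hence the alternative definition of $Y_i$ and $\xi_i$ is never used. Summing the lower bounds in Lemma 2 along the pattern gives

$$F(Z_k)\ge\sum_{i:\ |y_i|\le\kappa\sqrt r/2}y_i^2-3\theta.$$

*Step 5: all codes.* Let $x$ be $s$-sparse with $\|x\|_2\le1$. Round its entries toward zero to multiples of $\theta/\sqrt s$, obtaining $y$. The entries of $y$ can be arranged as a pattern, and $x=y+\theta w$ with $w$ $s$-sparse and $\|w\|_2\le1$. Convexity and the scaling property of $F$ give

$$F(Z\pm\theta W)\le F(Z)/(1-\theta)+\theta F(W).$$

So the supremum $\Lambda$ of $F(Dx)$ over such $x$ satisfies $\Lambda\le(1+2\theta)/(1-\theta)+\theta\Lambda$, whence $\Lambda\le1+5\theta$.

Let $X\le1$ be the sum in (7). Rounding lowers it by at most $2\theta$, so $F(Dy)\ge X-5\theta$. Therefore $F(Dx)\ge(1-\theta)(F(Dy)-\theta\Lambda)\ge X-8\theta$. ■

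### 2.3. Optimal Restricted Isometry

We can now characterize when (P1) has a well conditioned solution.

**Theorem 1** *Let $n_*\triangleq s\ell\,\big(1+\min(\ell,n_1)/r\big)$.*

*(i) If some $D\in\mathcal D_r$ has $\delta_s(D)\le1/2$, then $n\ge c\,n_*$.*

*(ii) If $0<\delta<1$ and $n\ge C_\delta\,n_*$, then the random dictionary has $\delta_s(D)\le\delta$ with probability at least $0.9$.*

*Proof:* For (ii), apply Proposition 2(a) with $\epsilon=\delta$ and $\kappa^2=C_\epsilon$. Since $F(Dx)<2<\kappa^2$, no singular value of $Dx$ exceeds $\kappa$. Thus $F(Dx)=\|Dx\|_F^2$.

For (i), by (F1) it suffices to prove $s\ell\min(\ell,n_1)\le Crn$, and we may assume that $\ell$ exceeds a large constant.

Suppose first that $\ell<12n_2$. Take $z=\ell/2$, which has $p(z)J\ge s$ because $J/s=e^{\ell-1}$. Then (1) gives

$$\frac32\ge\frac{s\ell^2}{r(2n_1+\ell)(2n_2+\ell)}\ge\frac{s\ell\min(\ell,n_1)}{42\,rn}.$$

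Suppose next that $\ell\ge12n_2$, and let $k=\min(r,\lfloor\ell/(12n_2)\rfloor)$. Let $d_j'$ be a best rank-$k$ approximation of $d_j$, so that $\|d_j'\|_F^2\ge k/r$. The $\frac14$-net in (F2) has at most $e^{11kn_2}\le J/s$ points. Hence some point $Y$ of the net is within $1/4$ of $d_j'/\|d_j'\|_F$ for at least $s$ indices $j$.

If $k=r$, two atoms are within $1/2$ of each other, which contradicts $\lambda_s^-\ge1/2$. So $k<r$, and $k\ge\ell/(24n_2)$. Since $Y-d_j'/\|d_j'\|_F$ has rank at most $2k$, each of the $s$ atoms satisfies

$$\langle d_j,Y\rangle\ge\big(1-\sqrt2/4\big)\|d_j'\|_F\ge\tfrac12\sqrt{k/r}.$$

Summing these atoms gives $3/2\ge sk/(4r)$. Thus $s\ell\le144\,rn_2$, as required. ■

Comparing Theorem 1 with the known answer for (P0) gives the following corollary.

**Corollary 1** *Dictionaries in $\mathcal D_r$ attain $\delta_s\le1/2$ at the unstructured order $n\asymp s\ell$ if and only if $r\gtrsim\min(\ell,n_1)$. If $\ell\le n_1$, every rank-one dictionary with $\delta_s\le1/2$ has $n\ge cs\ell^2$.*

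For thin patches with $n_1\le\ell$, the condition in Theorem 1 becomes $s\ell\lesssim rn_2$. A space-time patch with few frames then supports no larger order than a patch with only $r$ frames. For $r=1$ and for $n_1\le\ell$, part (ii) is essentially contained in [5]. The converse and the intermediate ranks are new, to our knowledge.

Below the threshold in Corollary 1, the value of (P1) can be identified asymptotically.

**Theorem 2** *Consider any sequence of parameters with $r\to\infty$, $r/\ell\to0$, $\ell/n_1\to0$, and $s\ell^2/(nr)\to\gamma\in(0,\infty)$. Then*

$$\min_{D\in\mathcal D_r}\delta_s(D)\to\gamma.$$

*Proof:* Fix $\epsilon\in(0,1/2)$. In Proposition 1, take $z=(1-\epsilon)\ell$. Then $p(z)J/s\to\infty$, $\rho\to0$, and $s\rho^2\to(1-\epsilon)^2\gamma$. The lower limit is therefore at least $(1-\epsilon)^2\gamma$.

For the upper limit, we use the random dictionary. Fix $\kappa$ with $C_\epsilon\kappa^2\gamma<1$. Since $s\ell/n\to0$ and $r\to\infty$, Proposition 2(a) eventually applies. On its event, $Dx$ has at most $m=\lceil2/\kappa^2\rceil$ singular values above $\kappa$ for each $s$-sparse unit $x$. So (4) gives

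$$1-\epsilon\le\|Dx\|_F^2\le1+\epsilon+S^2,\tag{11}$$

where $S$ is the maximum of $\langle Y,Dx\rangle$ over such $x$ and over $Y$ with $\operatorname{rank}Y\le m$ and $\|Y\|_F=1$.

By (F2), these matrices $Y$ have an $\epsilon$-net of size at most $e^L$, where $L=3mn_2\log(9/\epsilon)$. A matrix of rank at most $2m$ splits into two orthogonal matrices of rank at most $m$. Hence

$$(1-\sqrt2\epsilon)^2S^2\le\max_{Y\text{ in the net}}\ \sum_{k\le s}a_k(Y)^2,\tag{12}$$

where $a_k(Y)$ is the $k$th largest of the numbers $|\langle d_j,Y\rangle|$. Let $k_0$ be the largest $k\le s$ with $k\ell_k\le L/\epsilon$, or zero if there is none. We split the sum at $k_0$.

If $k_0\ge1$, take a $\frac12$-net of the unit sphere on each support of size $k_0$. These nets have at most $(5eJ/k_0)^{k_0}\le e^{3L/\epsilon}$ points in total. For a fixed unit $x$, the variable $\langle Y,Dx\rangle$ obeys the bound (3). A union bound shows that, with probability at least $0.95$, every $Y$ in the net has

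$$\sum_{k\le k_0}a_k(Y)^2\le\frac{CL}{\epsilon\,rn_2}=o(1).$$

For the remaining terms, apply (2) with $t\tau=\pm(1-\epsilon)$. Since $\prod_i(1-t^2\tau^2\sigma_i^2)\ge1-t^2\tau^2\ge\epsilon$, we get

$$\mathbb P\big(|\langle d,Y\rangle|>\tau u/(1-\epsilon)\big)\le2\epsilon^{-r/2}e^{-u}.$$

Put $u_k=\ell_k+L/k+4+\frac r2\log(1/\epsilon)$. A union bound over sets of $k$ atoms gives

$$\mathbb P\big(a_k(Y)>\tau u_k/(1-\epsilon)\big)\le e^{-L}(2e^{-4})^k.$$

The sum of these probabilities over $k$ and the net is below $0.05$.

For $k_0<k\le s$, we have $u_k\le(1+\epsilon)(\ell+\log(s/k))+o(\ell)$, uniformly in $k$. Also, $\sum_{k\le s}\log^2(s/k)\le2s$, and $\tau^2s\ell^2\to\gamma$ because $\eta\to1$. By (11) and (12), with probability at least $0.8$,

$$\delta_s(D)\le\epsilon+\frac{(1+\epsilon)^2\,\gamma}{(1-\epsilon)^2(1-\sqrt2\epsilon)^2}+o(1).$$

Letting $\epsilon\to0$ completes the proof. ■

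In the regime of Theorem 2, the value of (P0) tends to zero. The limit $\gamma$ is thus entirely the price of the rank constraint, and no design or learning method improves on random atoms to first order.

## 3. INVERSE PROBLEMS

The distortion in (11) is one-sided. This section shows that sparse codes therefore remain recoverable far below the rank threshold of Corollary 1.

### 3.1. Rank Needed for Stable Recovery

Given data $Y$ with $\|Y-Dx\|_F\le\zeta$, consider

$$\text{(P2)}\quad\min_{\hat x}\ \|\hat x\|_1\quad\text{s.t.}\quad\|Y-D\hat x\|_F\le\zeta.$$

It is known that $\lambda_s^-$ alone controls the error of (P2) [11, 12], and we recall why. Given $v\ne0$, average $s$ independent random vectors, each equal to $\|v\|_1\operatorname{sign}(v_j)$ times the $j$th coordinate vector with probability $|v_j|/\|v\|_1$. The average is $s$-sparse and has mean $v$. Applying the definition of $\lambda_s^-$ to it and taking expectations gives

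$$\lambda_s^-\|v\|_2^2\le\|Dv\|_F^2+\|v\|_1^2/s.$$

This implies the $\ell_2$-robust null space property, with constant $1/2$, of every order $k\le s\lambda_s^-/9$. Let $e_k(x)$ be the $\ell_1$ distance from $x$ to the $k$-sparse vectors. By [2, Thm. 4.22], every solution of (P2) then satisfies

$$\|x-\hat x\|_2\le C\,e_k(x)/\sqrt k+C\zeta/\sqrt{\lambda_s^-}.\tag{13}$$

**Theorem 3** *(i) The random dictionary has $\lambda_s^-\ge1/2$ with probability at least $0.9$, provided that*

$$n\ge Cs\Big(\ell+\frac\ell r\min\Big(\frac\ell r,\,n_1\Big)\Big).\tag{14}$$

*(ii) Let $D\in\mathcal D_r$, $A\ge1$, and $s\ge C_A$. Suppose some map $\Delta$ satisfies $\|x-\Delta(Dx)\|_2\le A\,e_s(x)/\sqrt s$ for all $x$. Then, with $t\triangleq\lfloor\log J/\log s\rfloor$,*

$$n\ge c_As\Big(\ell+\frac tr\min\Big(\frac tr,\,n_1\Big)\Big).\tag{15}$$

*Proof:* For (i), apply Proposition 2(a) with $\epsilon=1/2$ and $\kappa^2=C_\epsilon/r$, and use $\|Dx\|_F^2\ge F(Dx)$.

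For (ii), the bound $n\ge c_As\ell$ holds for any matrix with such a decoder [2, Prop. 10.7]. For the second term, we adapt the entrywise power method of Welch [13] and Alon [14].

Let $k=s/A^2$, which we may assume exceeds $240$, and let $\mu=2/\sqrt k$. Since $\Delta(0)=0$, every $x\in\ker D$ has $\|x\|_2\le\|x\|_1/\sqrt k$. Hence $|x_i|\le\mu\sum_{j\ne i}|x_j|$ on $\ker D$, for each $i$. By the Hahn–Banach theorem, the functional $x\mapsto x_i$ on $\ker D$ extends to a linear functional $\varphi_i$ on $\mathbb R^J$ with the same bound. The functional $x_i-\varphi_i(x)$ vanishes on $\ker D$, so it equals $\langle Y_i,Dx\rangle$ for some matrix $Y_i$. Thus

$$\langle Y_i,d_i\rangle=1,\qquad|\langle Y_i,d_j\rangle|\le\mu\quad(j\ne i).$$

Let $M$ be the $J\times J$ matrix with entries $\langle Y_i,d_j\rangle^t$. Since $\mu^{-2t}\le s^t\le J$,

$$\operatorname{rank}M\ge\frac{(\operatorname{tr}M)^2}{\|M\|_F^2}\ge\frac1{J^{-1}+\mu^{2t}}\ge\frac12\Big(\frac k4\Big)^t.$$

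Now factor $d_j=U_jV_j^T$, with $r$ columns in each factor. The polynomial $\langle Y_i,UV^T\rangle^t$ is homogeneous of degree $t$ in $U$, and also in $V$. Counting monomials gives

$$\operatorname{rank}M\le\binom{rn_1+t-1}t\binom{rn_2+t-1}t\le\Big(e^2\Big(1+\frac{rn_1}t\Big)\Big(1+\frac{rn_2}t\Big)\Big)^t.$$

It follows that $k\le60(1+rn_1/t)(1+rn_2/t)$. As $k>240$, this forces $t<rn_2$. So $k\le240\,(rn_2/t)\max(1,rn_1/t)$, which rearranges to the second term of (15). ■

Suppose that $\ell\le n_1$. Theorem 3 and (13) show that $r\gtrsim\sqrt\ell$ gives stable recovery at the unstructured order $s\asymp n/\ell$, and that no decoder achieves this unless $r\gtrsim\sqrt\ell/\log s$. The threshold is therefore $\ell^{1/2+o(1)}$ when $\ell$ is at least a fixed positive power of $n$. Bounded rank is insufficient once $\log J/\log^2n\to\infty$.

### 3.2. Dictionaries of Polynomial Size

For smaller dictionaries, rank one is enough. Proposition 2(b) controls all but the largest few coefficients. We protect those with an incoherent block built from DeVore's vectors [15].

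**Theorem 4** *Let $\alpha\ge1$. If $J\le n_1^\alpha$ and $n\ge C_\alpha s\ell$, then some $D\in\mathcal D_1$ has $\lambda_s^-(D)\ge1/8$.*

*Proof:* If $n_1$ is bounded in terms of $\alpha$, the claim follows from Theorem 1(ii). So assume that $n_1$ is large. For $i=1,2$, let $k_i=\lfloor n_i/2\rfloor$, and choose a prime $p_i\in[\sqrt{k_i}/2,\sqrt{k_i}]$. With $q=\lceil3\alpha\rceil$, we have $q<p_i$ and $p_i^q\ge J$.

The graphs of distinct polynomials of degree less than $q$ over $\mathbb F_{p_i}$ share fewer than $q$ points. Their normalized indicator vectors give $J$ unit vectors in $\mathbb R^{k_i}$ with pairwise inner products in $[0,q/p_i]$. Call these vectors $a_j$ for $i=1$, and $b_j$ for $i=2$. Distinct atoms of the dictionary $D'=(a_jb_j^T)$ have inner products of magnitude at most $\mu=12q^2/\sqrt n$.

Next, apply Proposition 2(b) to atoms of size $k_1\times k_2$, with $\epsilon=1/4$ and $\kappa=\ell^{-1/2}$. Its hypotheses hold because $k_1k_2\ge n/9$ and $\ell\le\ell_1\le1+\alpha\log n_1$. We obtain a dictionary $D''=(u_jv_j^T)$ satisfying (7). Define the unit-norm rank-one atoms

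$$d_j=\frac12\begin{bmatrix}a_j\\u_j\end{bmatrix}\begin{bmatrix}b_j\\v_j\end{bmatrix}^T,$$

padded with zeros to size $n_1\times n_2$.

Let $x$ be an $s$-sparse unit vector, and let $x_T$ keep its entries of magnitude above $\kappa/2$. Then $\|x_T\|_1\le2\sqrt\ell$ and $\|x\|_1\le\sqrt s$. For large $C_\alpha$,

$$\|D'x\|_F^2\ge\|D'x_T\|_F^2+2\langle D'x_T,D'(x-x_T)\rangle\ge\|x_T\|_2^2-4\mu\sqrt{s\ell}\ge\|x_T\|_2^2-\tfrac14.$$

By (7), $\|D''x\|_F^2\ge\frac34-\|x_T\|_2^2$. The matrices $D'x/2$ and $D''x/2$ are disjoint blocks of $Dx$, so $\|Dx\|_F^2\ge1/8$. ■

For example, take square patches and $J=n^2$. Some rank-one dictionary then satisfies (13) with $k\asymp n/\log n$, although none has $\delta_s\le1/2$ beyond $s\asymp n/\log^2n$. Gaps between restricted isometry and recovery are known for certain random ensembles [16]. Here, the obstruction applies to an entire model class. The example also shows that $t$ cannot be replaced by $\ell$ in (15).

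## 4. CONCLUSIONS

This paper determined how the rank of reshaped atoms limits the conditioning of a dictionary. Restricted isometry at the unstructured order needs rank of order $\min(\ell,n_1)$, and this rank suffices. For $\ell\le n_1$, stable recovery needs rank at most of order $\sqrt\ell$, and rank one suffices for dictionaries of size polynomial in $n_1$. Our general bounds on the rank needed for recovery differ by a factor of $\log s$, and we have not determined the threshold within that window. The constants were not optimized, so the results describe scaling laws and do not prescribe a rank for small patches such as those in [3].
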